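# Playing with a Full Deck: The Exact Gaussian Rank of Stacked LCUs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stack of $l$ linear combinations of $k$ fermionic Gaussian unitaries on $n$ modes prepares a superposition of $k^l$ Gaussian states from only $O(lkn^2)$ parameters. Khatri, Zohren and Matos use this term count as the classical side of a trade-off with trainability, although it is only an upper bound on the Gaussian rank. We ask whether the expansion can be compressed, and show that for random stacks it cannot, up to a depth linear in $n$. The rank is exactly $k^l$, and the shortest decomposition is unique. The best approximation of any lower rank is, up to an exponentially small relative error, obtained by deleting the lightest terms. The Gaussian extent equals the inverse postselection probability. These statements follow from an Eckart–Young theorem for arbitrary superpositions of $K$ Gaussian states. It requires only that the states differ pairwise by a number of quasiparticles logarithmic in $K$, which is the optimal order. We also obtain explicit stabiliser states on $O(l)$ qubits with Gaussian rank exactly $2^l$.

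## I. Introduction

Free fermion circuits can be simulated classically, and so can short superpositions of them [1–3]. The cost of these simulations is governed by the *Gaussian rank*, the least number of Gaussian states needed to express a state, or by its $\ell_1$ analogue, the *Gaussian extent*. A linear combination of unitaries (LCU) [4] raises the rank in a controlled way, and can do so without losing trainability [5].

Khatri, Zohren and Matos [6] recently proposed composing $l$ such LCUs, each with $k$ Gaussian terms. They bound the loss variance of this *Free Fermion stacked LCU* (FF-S-LCU) from below by $\Omega(1/(nk^{3l}))$, and they measure its classical cost by the $k^l$ terms of its expansion. Those terms are strongly dependent, since they are built from just $lk$ unitaries. This raises a question about the model itself: *are all $k^l$ terms needed?* A much shorter sum of other Gaussian states might represent the same state, or approximate it. Counting parameters cannot exclude this, because a sum of $O(lk)$ Gaussian states already has as many parameters as the stack.

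Exponential lower bounds on Gaussian rank have appeared only recently. For $m$ copies of the four-mode magic state, Wei, Wu, Liu and Liu [7] prove a bound of $\Omega((343/243)^m)$, and Reardon-Smith [8] independently proves $\Omega(1.4^m)$. The direct expansion has $2^m$ terms, and Ref. [8] shows that it is optimal for $m=2$. Matsuda, Hoshino, Oshikawa and Ashida [9] bound the rank of a general state by a Rényi entropy, with a loss exponential in $n$. None of these bounds can certify that a long decomposition is the shortest. To our knowledge, the Gaussian rank has not been determined for any efficiently preparable family in which it grows superpolynomially.

We prove that a superposition of well-separated Gaussian states behaves like a Schmidt decomposition: its rank, its best low-rank approximations and its extent can all be read from its coefficients. The competing decompositions may use arbitrary Gaussian states and arbitrarily large cancelling coefficients. The separation required is logarithmic in the number of terms and independent of the number of modes. Because the condition concerns only *pairs* of terms, it can be verified for a stack despite the dependence between its terms.

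Section II fixes notation. Section III treats the exact rank, approximate rank and extent of a general separated superposition. Section IV specialises to random and explicit stacks, and Section V discusses what the results imply for training and simulation. Appendix A compares our method with the earlier ones.

## II. S-LCU and Gaussian Rank

Let $c_1,\dots,c_{2n}$ be the Majorana operators of $n$ modes. A Gaussian state is a unit vector $\phi=U|0\rangle$, where, up to a phase, $U$ is an element of $\operatorname{Spin}(2n)$ or such an element times $c_1$. We usually omit kets.

The FF-S-LCU prepares the subnormalised vector

$$
\psi=L_l\cdots L_1|0\rangle,\qquad L_j=\sum_{i=1}^k a_i^jU_i^j,\qquad a_i^j>0,\quad \sum_i a_i^j=1,
$$

where $k\ge2$ and $U_i^j\in U(1)\times\operatorname{Spin}(2n)$. Its postselection probability is $p_{\rm s}=\|\psi\|^2$. A *path* $p\in[k]^l$ selects one term from each layer, so that

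$$
\psi=\sum_p a_p\phi_p,\qquad a_p=\prod_j a^j_{p_j},\qquad \phi_p=W_p|0\rangle,\qquad W_p=U^l_{p_l}\cdots U^1_{p_1}. \tag{1}
$$

For any vector $v$, consider the finite decompositions $v=\sum_s z_sg_s$ into Gaussian states.

- The *rank* $\chi(v)$ is the least number of terms.
- The *extent* $\xi(v)$ is the infimum of $(\sum_s|z_s|)^2$.
- The *rank-$R$ error* is $\mathcal E_R(v)=\inf\{\|v-v'\|^2:\chi(v')\le R\}$.
- The *approximate rank* $\chi_\delta(v)$ is the least $R$ with $\mathcal E_R(v)\le\delta^2\|v\|^2$. The *border rank* is $\underline\chi=\chi_0\le\chi$.

A Gaussian state $\phi$ is the vacuum of $n$ quasiparticle annihilation operators $b_1,\dots,b_n$. Its number operator is

$$
N_\phi=\sum_j b_j^\dagger b_j=\frac n2-\frac i4\sum_{\mu,\nu}(\Gamma_\phi)_{\mu\nu}c_\mu c_\nu,
\qquad (\Gamma_\phi)_{\mu\nu}=\frac i2\langle\phi|[c_\mu,c_\nu]|\phi\rangle .
$$

We define the *separation* of two Gaussian states as the mean number of quasiparticles of one that are present in the other:

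$$
\Delta(\phi,g):=\langle g|N_\phi|g\rangle=\tfrac18\|\Gamma_\phi-\Gamma_g\|_F^2 .
$$

It is symmetric and invariant under Gaussian unitaries, and $\sqrt\Delta$ obeys the triangle inequality. For occupation basis states, $\Delta$ is the Hamming distance.

## III. Separated Superpositions

In this section $\phi_1,\dots,\phi_K$ are any $K\ge2$ Gaussian states of equal parity, and

$$
\psi=\sum_{p=1}^K a_p\phi_p,\qquad a_p\in\mathbb C,\qquad |a_1|\ge\dots\ge|a_K|>0 .
$$

Write $N_p=N_{\phi_p}$ and $\Delta_{pq}=\Delta(\phi_p,\phi_q)$. Every estimate depends on one quantity, a sum over ordered pairs:

$$
\eta:=\sum_{p\ne q}e^{-\Delta_{pq}/9}.
$$

In particular, $\eta\le\epsilon$ whenever all separations are at least $9\ln(K^2/\epsilon)$.

**Lemma 1.** *Let $\phi,g$ be Gaussian states of equal parity with separation $\Delta$, and let $0<t<1$. Then $|\langle\phi|g\rangle|\le e^{-\Delta/4}$, and*

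$$
\begin{aligned}
\text{(a)}\quad&\|t^{N_\phi/2}g\|^2\le \exp\!\Big[-(1-t^2)\frac\Delta2\Big],\\
\text{(b)}\quad&\|t^{N_\phi/2}\,t^{N_g/2}\|^2\le \exp\!\Big[-\frac{1-t^2}{1+t^2}\,\frac\Delta2\Big],\\
\text{(c)}\quad&\operatorname{tr}\big(t^{N_\phi/2}\,t^{N_g/2}\big)\le(1+t)^n\exp\!\Big[-\Big(\frac{1-t}{1+t}\Big)^2\frac\Delta2\Big].
\end{aligned}
$$

The proof is in Appendix B. The overlap bound places the Gram matrix of the $\phi_p$ within $\eta$ of the identity in operator norm. Hence, for all $z\in\mathbb C^K$,

$$
(1-\eta)\sum_p|z_p|^2\le\Big\|\sum_pz_p\phi_p\Big\|^2\le(1+\eta)\sum_p|z_p|^2. \tag{2}
$$

### A. Exact Rank

As in Refs. [7, 8], we map vectors linearly to matrices in such a way that Gaussian states have small matrix rank. Here the map is built from the given decomposition.

Let $b_{p,j}$ be the quasiparticle operators of $\phi_p$. For $S\subseteq[n]$, put

$$
b^\dagger_{p,S}=\prod_{j\in S}b^\dagger_{p,j},\qquad e_{p,S}=b^\dagger_{p,S}\phi_p,
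$$

with the product in increasing order. For each $p$, the vectors $e_{p,S}$ form an orthonormal basis.

For an integer $r\ge0$, let $F_r(v)$ be the matrix with columns $b^\dagger_{p,S}v$, indexed by $p\in[K]$ and $|S|\le r$. A product of at most $r$ operators linear in the Majoranas creates at most $r$ quasiparticles on *any* Gaussian state $g$. The columns of $F_r(g)$ therefore lie in a space of dimension $B_r:=\sum_{j\le r}\binom nj$. Matrix rank is subadditive and cannot increase in a limit, so

$$
\operatorname{rank}F_r(v)\le B_r\,\underline\chi(v). \tag{3}
$$

For the same reason, $b^\dagger_{p,S}\phi_q$ lies in the span of the $e_{q,S'}$ with $|S'|\le r$. Expanding in these vectors gives an exact factorisation,

$$
F_r(\psi)=J_rD_rT_r. \tag{4}
$$

Here $J_r$ has columns $e_{q,S'}$, the middle factor is $D_r=\operatorname{diag}(a)\otimes I_{B_r}$, and

$$
(T_r)_{(q,S'),(p,S)}=\langle e_{q,S'}|b^\dagger_{p,S}|\phi_q\rangle .
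$$

The coefficients enter only through $D_r$. Both $T_r$ and $G_r:=J_r^\dagger J_r$ are square matrices whose diagonal blocks $p=q$ are identities.

To control the other blocks, we average over $r$ with the weights

$$
\lambda_r=\tfrac23\,3^{-r}\big(\tfrac34\big)^n,\qquad\text{for which}\qquad\sum_{r\ge m}\lambda_r=3^{-m}\big(\tfrac34\big)^n .
$$

Exchanging the sums over $r$ and $S$ gives

$$
\sum_r\lambda_rB_r=1,\qquad
\sum_r\lambda_r\sum_{|S|\le r}b_{p,S}b^\dagger_{p,S}
=\prod_{j=1}^n\tfrac34\big(1+\tfrac13b_{p,j}b_{p,j}^\dagger\big)=\big(\tfrac34\big)^{N_p}. \tag{5}
$$

The averaged errors are now free fermion quantities. By Lemma 1(a) with $t=3/4$,

$$
\sum_r\lambda_r\|T_r-I\|_F^2=\sum_{p\ne q}\langle\phi_q|\big(\tfrac34\big)^{N_p}|\phi_q\rangle\le\sum_{p\neq q}e^{-7\Delta_{pq}/32}\le\eta. \tag{6}
$$

Using $\max(|S|,|S'|)\ge(|S|+|S'|)/2$, and then Lemma 1(c) with $t=1/3$,

$$
\begin{aligned}
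\sum_r\lambda_r\|G_r-I\|_F^2
&=\big(\tfrac34\big)^n\sum_{p\ne q}\sum_{S,S'}3^{-\max(|S|,|S'|)}\,|\langle e_{p,S}|e_{q,S'}\rangle|^2\\
&\le\big(\tfrac34\big)^n\sum_{p\ne q}\operatorname{tr}\big(3^{-N_p/2}3^{-N_q/2}\big)\le\sum_{p\ne q}e^{-\Delta_{pq}/8}\le\eta .
\end{aligned} \tag{7}
$$

Every square matrix $M$ satisfies

$$
\dim\ker M\le\|M-I\|_F^2, \tag{8}
$$

as one sees by applying $M-I$ to an orthonormal basis of the kernel. Since $D_r$ is invertible,

$$
\operatorname{rank}F_r(\psi)\ge\operatorname{rank}(G_rD_rT_r)\ge KB_r-\|G_r-I\|_F^2-\|T_r-I\|_F^2 .
$$

Averaging over $r$ and using (3) gives $\underline\chi(\psi)\ge K-2\eta$. This proves the following result, apart from its last sentence, which is proved in Appendix C.

> **Result 1: The exact rank**
>
> For all nonzero coefficients, $\underline\chi(\psi)\ge K-2\eta$. In particular, if $\eta<1/2$, then
> $$\chi(\psi)=\underline\chi(\psi)=K .$$
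> If $\eta\le1/3$, then the summands $a_p\phi_p$ form the only $K$-term Gaussian decomposition of $\psi$.

### B. Approximate Rank

For approximation we also need $F_r$ not to amplify errors. Put $M_p=(3/4)^{N_p/2}$. The operator $\sum_pM_p^2$ has the same norm as the block matrix $(M_pM_q)_{p,q}$. The diagonal part of that matrix has norm one. Its off-diagonal part has norm at most $(\sum_{p\ne q}\|M_pM_q\|^2)^{1/2}$, and Lemma 1(b) gives $\|M_pM_q\|^2\le e^{-7\Delta_{pq}/50}$. By (5), every vector $v$ therefore satisfies

$$
\sum_r\lambda_r\|F_r(v)\|_F^2=\sum_p\langle v|M_p^2|v\rangle\le(1+\sqrt\eta)\|v\|^2. \tag{9}
$$

Fix $0\le R<K$ and any $\psi'$ with $\chi(\psi')\le R$. Write

$$
\mathrm{tail}_R=\sum_{p>R}|a_p|^2,\qquad \epsilon=\eta^{1/3}.
$$

We may assume $\epsilon<1/6$, since the lower bound in Result 2 below is otherwise trivial.

Let $J_r^+$ be the pseudoinverse of $J_r$ after discarding singular values below $\sqrt{1-\epsilon}$. Let $T_r^+$ be that of $T_r$ after discarding singular values below $1-\epsilon$. Then

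$$
J_r^+J_r=I-Q_r,\qquad T_rT_r^+=I-Q_r',\qquad \|J_r^+\|^2\|T_r^+\|^2\le(1-\epsilon)^{-3},
$$

where $Q_r$ and $Q'_r$ are orthogonal projectors.

Each discarded right singular vector $u$ of $J_r$ has $\|(G_r-I)u\|>\epsilon$, and each one of $T_r$ has $\|(T_r-I)u\|>\epsilon$. Set $m_r=\operatorname{rank}Q_r+\operatorname{rank}Q'_r$. Equations (6) and (7) give

$$
\sum_r\lambda_rm_r\le2\eta/\epsilon^2=2\epsilon .
$$

By the factorisation (4),

$$
J_r^+F_r(\psi-\psi')T_r^+=D_r-Y_r,\qquad
Y_r=Q_rD_r+(I-Q_r)D_rQ_r'+J_r^+F_r(\psi')T_r^+ ,
$$

and (3) gives $\operatorname{rank}Y_r\le RB_r+m_r$.

The Eckart–Young theorem [10] states that the squared Frobenius distance from a matrix to those of rank at most $s$ is the sum of its squared singular values after the first $s$. The singular values of $D_r$ are the $|a_p|$, each repeated $B_r$ times. Thus

$$
\|D_r-Y_r\|_F^2\ge B_r\,\mathrm{tail}_R-m_r|a_{R+1}|^2\ge(B_r-m_r)\,\mathrm{tail}_R .
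$$

Averaging over $r$ and applying (9),

$$
(1+\sqrt\eta)\,\|\psi-\psi'\|^2\ge(1-\epsilon)^3(1-2\epsilon)\,\mathrm{tail}_R .
$$

Since $\sqrt\eta\le\epsilon$, we obtain $\|\psi-\psi'\|^2\ge(1-6\epsilon)\,\mathrm{tail}_R$. Equation (2) supplies the matching upper bound.

> **Result 2: An Eckart–Young theorem for Gaussian rank**
>
> For all coefficients and every $0\le R<K$,
> $$(1-6\eta^{1/3})\,\mathrm{tail}_R\;\le\;\mathcal E_R(\psi)\;\le\;\Big\|\psi-\sum_{p\le R}a_p\phi_p\Big\|^2\;\le\;(1+\eta)\,\mathrm{tail}_R .$$

The error here is relative, so the bound remains informative however small the discarded coefficients are.

A separation of order $\log K$ is necessary. Take $K$ disjoint blocks of $2m$ modes. Let $\phi_p$ equal $2^{-m/2}(|00\rangle+|11\rangle)^{\otimes m}$ on block $p$ and the vacuum elsewhere. Distinct states have separation $\Delta=2m$ and overlap $2^{-m}$. For $\psi=\sum_p\phi_p$, keeping one term leaves a squared error of at least $(K-1)^22^{-m}$. The rank-one vector $K2^{-m/2}|0\rangle$ leaves a squared error of at most $K$. Truncation therefore loses an unbounded factor when $\Delta\le c\log_2K$ with a fixed $c<2$.

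### C. Extent

The extent can be found without any error term. In Appendix D we construct a vector $\omega$ with $\langle\omega|\psi\rangle=\sum_p|a_p|$. Its overlap has modulus one with each $\phi_p$, and modulus strictly less than one with every other Gaussian state.

> **Result 3: The extent**
>
> If $\eta\le10^{-5}$, then for all coefficients
> $$\xi(\psi)=\Big(\sum_p|a_p|\Big)^2 .$$
> The given decomposition is the only optimal one, up to splitting a term into proportional parts.

## IV. The Free Fermion S-LCU

We now apply these results to the $K=k^l$ paths in (1).

### A. Separation of the Paths

We treat Haar initialisation together with initialisation near the identity. Let $\mu_\tau$ be the law at time $\tau$ of Brownian motion on $\operatorname{Spin}(2n)$, that is, of evolution under a quadratic Hamiltonian with independent white-noise couplings of equal strength. We normalise time so that the averaged evolution has generator

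$$
X\mapsto\frac1{4n}\sum_{\mu<\nu}\big[(ic_\mu c_\nu)X(ic_\mu c_\nu)-X\big].
$$

A Majorana monomial $X$ of degree $\kappa$ anticommutes with $\kappa(2n-\kappa)$ of these bilinears. Hence

$$
E_{U\sim\mu_\tau}[U^\dagger XU]=e^{-\tau\kappa(2n-\kappa)/(2n)}X. \tag{10}
$$

The limit $\mu_\infty$ is the Haar measure. Write $n_\tau=(1-e^{-\tau})n$, so that $n_\infty=n$.

**Theorem 1.** *Let the $U_i^j$ be independent with law $\mu_\tau$, up to arbitrary phases, where $0<\tau\le\infty$. Then*

$$
E[\eta]\le2k^{2l}e^{-n_\tau/20}.
$$

*In particular, if $l\ln k\le n_\tau/50$, then $\eta\le e^{-n_\tau/200}$ with probability at least $1-2e^{-n_\tau/200}$.*

The proof is in Appendix E. Since $\eta$ does not involve the coefficients, Results 1–3 apply on this event to all coefficients at once.

### B. Exact Rank at Greater Depth

For Haar unitaries, the exact rank can be followed to greater depth, and with probability one. For $n\ge2$, define

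$$
C_r=\sum_{i\ge0}\binom n{r-2i},\qquad
\beta_n=\min_{1\le r<n}C_r\left[2^{1-n}+\binom{2n}{r}^{-1}\right].
$$

**Theorem 2.** *Let the unitaries be independent and Haar distributed, and let the coefficients of each layer be independently uniform on the simplex. Almost surely,*

$$
\underline\chi(\psi)\ge K-K(K-1)\beta_n
\qquad\text{and}\qquad
\underline\chi(\psi)\ge\min\Big\{\frac K2,\frac1{8\beta_n}\Big\}.
$$

*Moreover, $\beta_n=o(2^{-0.239n})$.*

The proof is in Appendix E. For large $n$, the rank is therefore exactly $k^l$ while $k^l\le2^{0.119n}$, and $(1-o(1))k^l$ while $k^l\le2^{0.239n}$. At every greater depth it is $\Omega(2^{0.239n})$.

The theorem also applies at moderate sizes. Taking $r=14$ gives $\beta_{64}<4\times10^{-5}$. On 64 qubits, a random stack with $k^l\le128$ thus has rank exactly $k^l$ almost surely.

### C. Explicit Stacks

Let $x_1,\dots,x_l$ be a basis of a binary code $\mathcal C\subseteq\{0,1\}^n$ with even weights and minimum distance at least $14l$. Each Pauli string $X^{x_j}$ commutes with parity. Up to a phase it is an even Majorana monomial, and hence a Gaussian unitary. Therefore

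$$
\psi_{\mathcal C}=\prod_{j=1}^l\frac{I+X^{x_j}}2\,|0\rangle=2^{-l}\sum_{x\in\mathcal C}|x\rangle
$$

is an FF-S-LCU with $k=2$, and $\eta\le4^le^{-14l/9}\le e^{-l/6}$.

Justesen's explicit codes have constant rate and constant relative distance [11]. Adding a parity bit and repeating each word a constant number of times gives suitable codes with $n=O(l)$. For $l\ge7$, Results 1 and 2 then yield

$$
\chi(\psi_{\mathcal C})=\underline\chi(\psi_{\mathcal C})=2^l,\qquad
\frac{\mathcal E_R(\psi_{\mathcal C})}{\|\psi_{\mathcal C}\|^2}\ge(1-6e^{-l/18})\Big(1-\frac R{2^l}\Big)\quad(0\le R<2^l).
$$

These stabiliser states have a Gaussian rank that is exponential in the number of qubits and is known exactly.

### D. Cost: Classical and Quantum

The approximate rank depends on how the weight is spread over the paths. For $(a_1,\dots,a_k)\sim\mathrm{Dir}(1,\dots,1)$, define

$$
w_i=\frac{a_i^2}{\sum_{i'}a_{i'}^2},\qquad h_k=E\Big[-\sum_iw_i\ln w_i\Big].
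$$

Items 1–3 below combine Theorem 1 with Results 1–3, using $\sum_pa_p=1$. The final statement is proved in Appendix F.

> **Result 4: The FF-S-LCU cannot be compressed**
>
> In the setting of Theorem 1, let $n_\tau\ge\max\{50\,l\ln k,\ 2400\}$. With probability at least $1-2e^{-n_\tau/200}$, the following hold for every choice of positive coefficients.
>
> 1. The rank and border rank equal $k^l$, and the path expansion is the unique shortest decomposition.
> 2. For every $R$, keeping the $R$ heaviest paths attains $\mathcal E_R(\psi)$ up to a factor $1+O(e^{-n_\tau/600})$.
> 3. The normalised output has extent $\xi(\psi/\|\psi\|)=1/p_{\rm s}$.
>
> For independent uniform Dirichlet coefficients, fixed $k$ and fixed $0<\delta<1$,
> $$\frac1l\ln\chi_\delta(\psi)\to h_k$$
> in probability as $l\to\infty$ in this range. For large $k$, $e^{h_k}\sim2e^{2\gamma-3}k\approx0.316\,k$, where $\gamma$ is Euler's constant.

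On the classical side, an exact representation by Gaussian states needs all $k^l$ terms. Allowing a constant error reduces the growth per layer from $k$ to $e^{h_k}$, and this rate is the same for every error in $(0,1)$.

On the quantum side, any LCU or stack of Gaussian unitaries, acting on a Gaussian input, produces a vector of extent at most one. If that vector is $z\psi$, item 3 forces $|z|\le1$. No such circuit prepares the same normalised state with a higher postselection probability.

## V. Discussion: Depth, Initialisation and Simulation

The results give a strict hierarchy in depth. A stack with $l'$ layers of width $k'$ can reproduce a typical state from Result 4 only if $k'\ge k^{l/l'}$. Halving the depth thus requires at least squaring the width. This parallels the depth efficiency of hierarchical tensor decompositions proved by Cohen, Sharir and Shashua [12].

They also let the trade-off of Ref. [6] be stated in terms of the true rank. Theorem 1 of that paper assumes Haar and Dirichlet initialisation, $n\ge3$, and a traceless quadratic observable with $\operatorname{tr}O^2=2^n$. It gives

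$$
\operatorname{Var}\langle\psi|O|\psi\rangle\ge\frac1{2n-1}\left(\frac{24}{(k+1)(k+2)(k+3)}\right)^l\ge\frac1{(2n-1)k^{3l}} .
$$

Whenever $K(K-1)\beta_n<1$, the last expression equals $1/((2n-1)\chi^3)$, where $\chi$ is the almost sure Gaussian rank.

Ref. [6] also suggests initialising new layers near the identity. This need not reduce the rank. When $n\gg l\ln k$, Result 4 applies at a time $\tau=O(l\ln k/n)$. By (10), each unitary then creates only $O(l\ln k)$ quasiparticles on average, however large the system is. The conclusions persist while the coefficients are trained, provided they stay positive. If the unitaries are trained too, the conclusions persist for as long as $\eta$ stays small.

Our bounds constrain simulations that store the state as a sum of Gaussian states. They do not establish hardness for other algorithms. For example, the states $\psi_{\mathcal C}$ are easy in the stabiliser formalism, and an unnormalised Pauli expectation value can be estimated to additive error by sampling pairs of paths.

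## VI. Conclusion

A superposition of $K$ Gaussian states with pairwise separation at least a sufficiently large multiple of $\log K$ is its own optimal decomposition. This holds for the number of terms, for the $\ell_1$ norm of the coefficients and, up to a small relative error, for approximation at every lower rank. Random stacks satisfy the condition up to a depth linear in the number of modes, as do explicit stacks built from good codes.

We have not optimised the constants, and we have not located the depth at which the rank stops being $k^l$. In particular, it remains open whether full rank persists until $k^l=2^{(1-o(1))n}$.

## Appendix A: Relation to Earlier Rank Bounds

Bounding a decomposition rank through a linear map to matrices is the method of generalised flattenings [13]. Galgano [14] applied it to spinors using Clifford multiplication. Refs. [7, 8] apply all Majorana monomials of a fixed degree to the state, and obtain both exact and approximate bounds from the resulting matrix. Our proof of Theorem 2 uses their matrix.

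Results 1 and 2 need two further ingredients. Taking the columns from the quasiparticles of the summands gives (4), whose middle factor has the coefficient moduli as its singular values. Averaging over the degree then removes all dependence on $n$ from the errors.

In terms of the number of modes, the magic-state bound of Ref. [7] is about $2^{0.124n}$. The bound of Ref. [9] is $\exp[M_2/4-c_*n+O(\ln n)]$ with $c_*=0.0615\ldots$ and $M_2\le n\ln2$, so it is $O(2^{0.162n})$ for every state. Theorem 2 reaches $2^{0.239n}$ with polynomially many parameters. That figure is for the border rank of random stacks, whereas the two earlier bounds also allow a constant error.

## Appendix B: Estimates for Two Gaussian States

*Proof of Lemma 1.* Apply a Gaussian unitary that takes $\phi$ to the vacuum, so that $g$ is even. By the Bloch–Messiah theorem [15], a number-conserving Gaussian unitary then brings $g$, up to a phase, to the form

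$$
g=\bigotimes_{j=1}^{\lfloor n/2\rfloor}\big(\cos\theta_j|00\rangle+\sin\theta_j|11\rangle\big), \tag{11}
$$

with one extra empty mode if $n$ is odd. Put $s_j=\sin^2\theta_j$, so that $\Delta=2\sum_js_j$.

Every quantity in the lemma factorises over the pairs of modes. The extra mode contributes $1+t$ to the trace and $1$ to the other quantities. We evaluate one pair and drop the index $j$. The lemma then follows from $1-y\le e^{-y}$.

The squared overlap contributes $1-s$, and the quantity in (a) contributes $1-(1-t^2)s$.

On $\operatorname{span}\{|01\rangle,|10\rangle\}$, both $t^{N_\phi/2}$ and $t^{N_g/2}$ equal $\sqrt t\,I$. On $\operatorname{span}\{|00\rangle,|11\rangle\}$, they equal $\Lambda=\operatorname{diag}(1,t)$ and $O_\theta\Lambda O_\theta^T$, where $O_\theta$ is the rotation by $\theta$. The contribution to (c) is therefore

$$
(1+t^2)(1-s)+2ts+2t=(1+t)^2-(1-t)^2s .
$$

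For (b), let $\sigma_1\ge\sigma_2$ be the singular values of $\Lambda O_\theta\Lambda$. They satisfy $\sigma_1\sigma_2=t^2$ and $\sigma_1^2+\sigma_2^2=(1+t^4)(1-s)+2t^2s$. Hence

$$
\sigma_1-\sigma_2=(1-t^2)\sqrt{1-s},\qquad
\sigma_1+\sigma_2=\sqrt{(1+t^2)^2-(1-t^2)^2s}.
$$

Applying $\sqrt{1-y}\le1-y/2$ to both expressions gives

$$
\sigma_1\le1-\frac s2\cdot\frac{1-t^2}{1+t^2}.
$$

The odd block has norm $t\le\sigma_1$, so the pair contributes $\sigma_1^2$ to (b). ∎

## Appendix C: Uniqueness of the Shortest Decomposition

This argument is a version of the substitution method of algebraic complexity [16].

Let $\ell$ be a complex linear combination of Majorana operators, and let $g$ be Gaussian. Only the part of $\ell$ that creates quasiparticles of $g$ acts on $g$. So $\ell g$ is either zero or a multiple of $g'=b^\dagger g$, for a normalised quasiparticle mode $b$ of $g$. The state $g'$ is Gaussian, of opposite parity, and

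$$
N_{g'}=N_g+1-2b^\dagger b .
$$

Thus $\|N_{g'}-N_g\|=1$. Replacing $g$ by $g'$ changes its separation from any Gaussian state by at most one.

*Proof of uniqueness in Result 1.* Let $\eta\le1/3$ and $\psi=\sum_{s=1}^Kz_sg_s$. Suppose that $g_1$ is not proportional to any $\phi_p$.

The annihilators of $g_1$ form a vector space whose common kernel is $\mathbb Cg_1$. For each $p$, those that also annihilate $\phi_p$ form a proper subspace. A finite union of proper subspaces cannot cover the space. Hence some $\ell$ has $\ell g_1=0$ and $\ell\phi_p\ne0$ for all $p$.

The normalised vectors $\ell\phi_p$ are Gaussian states of equal parity, with separations at least $\Delta_{pq}-2$. Their value of $\eta$ is at most $e^{2/9}/3<1/2$. By the part of Result 1 already proved, $\chi(\ell\psi)=K$. But $\ell\psi=\sum_{s\ge2}z_s\ell g_s$ has rank at most $K-1$, a contradiction.

Every $g_s$ is therefore proportional to some $\phi_p$. The $\phi_p$ are linearly independent by (2), so the two decompositions coincide. ∎

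## Appendix D: A Dual Certificate for the Extent

The dual form of the Gaussian extent appears in Ref. [3]. Interpolating prescribed phases with vanishing derivatives is the standard construction in super-resolution [17], and it has also been used for tensors [18].

*Proof of Result 3.* Work in the parity sector of $\psi$. Projecting onto it deletes any terms of the other parity and strictly lowers the cost of a decomposition that contains them. In this sector each $N_p$ has even eigenvalues. Let $\Pi_p$ project onto the eigenvalues $0$ and $2$, so that $\|\Pi_p3^{N_p/2}\|\le3$. Lemma 1 with $t=1/3$ gives, for Gaussian $g$,

$$
\|\Pi_qg\|\le3e^{-2\Delta(\phi_q,g)/9},\qquad
\|\Pi_q3^{-N_p/2}\|\le3e^{-\Delta_{pq}/5},\qquad
\|\Pi_q\Pi_p\|\le9e^{-\Delta_{pq}/5}. \tag{12}
$$

Put $u_p=a_p/|a_p|$, and consider the equations

$$
v_p=u_p\phi_p-\Pi_p\sum_{q\ne p}v_q,\qquad v_p\in\operatorname{ran}\Pi_p .
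$$

By (12), the right-hand side is a contraction in the norm $\max_p\|v_p\|$, with constant at most $9\eta$. There is therefore a solution with $\|v_p\|\le2$ for all $p$. The vector $\omega=\sum_qv_q$ satisfies

$$
\omega=u_p\phi_p+(I-\Pi_p)\sum_{q\ne p}v_q\qquad\text{for every }p. \tag{13}
$$

In particular, $\langle\omega|\phi_p\rangle=\bar u_p$ and $\langle\omega|\psi\rangle=\sum_p|a_p|$.

Now let $g$ be a Gaussian state that is not proportional to any $\phi_q$. We show that $|\langle\omega|g\rangle|<1$. Put $y_q=\|\Pi_qg\|$, and choose $p$ to maximise $y_p$. The triangle inequality for $\sqrt\Delta$ gives

$$
\Delta(\phi_q,g)+\Delta(\phi_{q'},g)\ge\Delta_{qq'}/2,
$$

so (12) implies $y_qy_{q'}\le9e^{-\Delta_{qq'}/9}$. Since $y_q^2\le y_qy_p$,

$$
\Big(\sum_{q\ne p}y_q\Big)^2\le\sum_{q\ne q'}y_qy_{q'}\le9\eta . \tag{14}
$$

Let $\sigma=\Delta(\phi_p,g)/2>0$. By (13) and Lemma 1,

$$
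|\langle\omega|g\rangle|\le e^{-\sigma/2}+2\sum_{q\ne p}\|\Pi_q(I-\Pi_p)g\| . \tag{15}
$$

*Case $\sigma\ge1/9$.* Each summand in (15) is at most $y_q+\|\Pi_q\Pi_p\|$. Equations (12) and (14) give

$$
|\langle\omega|g\rangle|\le e^{-1/18}+6\sqrt\eta+18\eta<0.97 .
$$

*Case $\sigma<1/9$.* By (11), the distribution of $N_p/2$ in the state $g$ is that of a sum of independent Bernoulli variables with total mean $\sigma$. It takes the value $m$ with probability at most $\sigma^m/m!$. Hence

$$
\|3^{N_p/2}(I-\Pi_p)g\|^2\le\sum_{m\ge2}\frac{(9\sigma)^m}{m!}\le(9\sigma)^2 .
$$

By the middle bound in (12), each summand in (15) is at most $27\sigma e^{-\Delta_{pq}/5}$. Therefore

$$
|\langle\omega|g\rangle|\le1-\sigma/3+54\eta\sigma<1 .
$$

Finally, any decomposition $\psi=\sum_sz_sg_s$ with nonzero coefficients satisfies

$$
\sum_p|a_p|=\sum_sz_s\langle\omega|g_s\rangle\le\sum_s|z_s| .
$$

Equality forces every $g_s$ to be proportional to some $\phi_p$. Linear independence of the $\phi_p$ then gives uniqueness. ∎

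## Appendix E: Bounds for Random Stacks

Both proofs use one observation. If paths $p$ and $q$ differ in layer $j$, then $U^j_{q_j}$ occurs exactly once in $W_q$ and does not occur in $W_p$.

*Proof of Theorem 1.* Fix $p\ne q$, and condition on all unitaries except such a $U=U^j_{q_j}$. By invariance of the separation, $\Delta_{pq}=\Delta(\phi,Ug)$ for fixed Gaussian states $\phi$ and $g$. Jensen's inequality gives

$$
e^{-\Delta_{pq}/9}\le\langle g|U^\dagger e^{-N_\phi/9}U|g\rangle .
$$

Put $Z_j=1-2b_j^\dagger b_j$, where the $b_j$ belong to $\phi$. Then

$$
e^{-N_\phi/9}=\prod_{j=1}^n(1-\alpha+\alpha Z_j),\qquad\alpha=\frac{1-e^{-1/9}}2\in\Big(\frac1{20},\frac12\Big).
$$

A product of $m$ distinct $Z_j$ is unitary and is a linear combination of Majorana monomials of degree $2m$. By (10), averaging over $U$ multiplies it by

$$
e^{-2\tau m(n-m)/n}\le e^{-\tau\min(m,n-m)}\le e^{-\tau m}+e^{-\tau(n-m)} .
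$$

The case $\tau=\infty$ is understood as a limit. Expanding the product and summing the two binomial series,

$$
E\,e^{-\Delta_{pq}/9}\le\big[1-\alpha(1-e^{-\tau})\big]^n+\big[1-(1-\alpha)(1-e^{-\tau})\big]^n\le2e^{-n_\tau/20}.
$$

Summing over pairs bounds $E[\eta]$. If $l\ln k\le n_\tau/50$, this bound is at most $2e^{-n_\tau/100}$, and Markov's inequality finishes the proof. ∎

*Proof of Theorem 2.* Let $r$ attain the minimum in $\beta_n$. Let $\mathcal M_r$ be the span of the degree-$r$ Majorana monomials, taken to be orthonormal. We use two standard facts [19]:

- For $r<n$, the conjugation action of $\operatorname{Spin}(2n)$ on $\mathcal M_r\cong\bigwedge^r\mathbb C^{2n}$ is irreducible.
- Each parity sector of Fock space is irreducible, of dimension $2^{n-1}$.

Following Refs. [7, 8], define $\Phi(v):X\mapsto Xv$ on $\mathcal M_r$. The image of $\Phi(|0\rangle)$ is spanned by the occupation states of weights $r,r-2,\dots$, so it has dimension $C_r$. For Gaussian $W$ we have $\Phi(Wv)=W\,\Phi(v)\operatorname{Ad}_W^{-1}$. Therefore

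$$
\operatorname{rank}\Phi(v)\le C_r\,\underline\chi(v).
$$

Write $\Phi(|0\rangle)=J\Sigma V^\dagger$, where $J$ and $V$ are isometries with $C_r$ columns and $\Sigma$ is invertible. Form the block rows $\mathbf J=(W_pJ)_p$ and $\mathbf V=(\operatorname{Ad}_{W_p}V)_p$. Then

$$
\Phi(\psi)=\mathbf J\,\big(\operatorname{diag}(a)\otimes\Sigma\big)\mathbf V^\dagger .
$$

The matrices $\mathbf J^\dagger\mathbf J$ and $\mathbf V^\dagger\mathbf V$ have identity diagonal blocks. For $p\ne q$, the observation above shows that $W_p^\dagger W_q$ is Haar distributed. By Schur orthogonality, the $(p,q)$ blocks have expected squared Frobenius norms $C_r^2/2^{n-1}$ and $C_r^2/\binom{2n}r$, respectively. Equation (8) gives

$$
E\operatorname{rank}\Phi(\psi)\ge C_r\big[K-K(K-1)\beta_n\big].
$$

Some choice of parameters attains at least this rank. A minor that is nonzero there is a nonzero real-analytic function on the parameter manifold, which is a connected product of groups and open simplices. It is therefore nonzero almost everywhere. This proves the first bound.

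The second bound follows from the first when $K\beta_n\le1/2$. It is trivial when $\beta_n\ge1/8$, because $\psi\ne0$ almost surely.

In the remaining case, set some coefficients to zero. This can leave any number of paths of the form $K'=mk^j$, with $1\le m\le k$ and $0\le j<l$. Consecutive numbers of this form differ by a factor of at most two, so we can arrange

$$
\frac1{4\beta_n}\le K'\le\frac1{2\beta_n}.
$$

Applied to the surviving paths, the calculation above gives parameters with $\operatorname{rank}\Phi(\psi)\ge C_rK'/2\ge C_r/(8\beta_n)$. By continuity, the corresponding minor is also nonzero at some point with all coefficients positive. It is thus nonzero almost everywhere.

Finally, take $r=\lfloor0.22n\rfloor$, and let $H_2$ be the binary entropy. Then $C_r\le2^{H_2(0.22)n}$ and $\binom{2n}r\ge2^{2H_2(0.11)n-O(\log n)}$. Since $H_2(0.22)<0.7602$ and $2H_2(0.11)>0.9998$, we have $\beta_n=o(2^{-0.239n})$. ∎

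## Appendix F: Dirichlet Coefficients

We prove the final statement of Result 4. The normalised path weights factorise:

$$
w_p:=\frac{a_p^2}{\sum_qa_q^2}=\prod_{j=1}^lw^j_{p_j}.
$$

By Theorem 1, $\eta\to0$ in probability. Result 2 and (2) then show that, uniformly in $R$, the ratio $\mathcal E_R(\psi)/\|\psi\|^2$ is $1+o(1)$ times the weight outside the $R$ heaviest paths.

Draw the coefficients, and then draw a path $p$ with probability $w_p$. Under this joint law, $-\ln w_p$ is a sum of $l$ independent, identically distributed, nonnegative variables of mean $h_k$. Fix $\zeta>0$. By the law of large numbers and Markov's inequality, the total weight of the paths that violate

$$
e^{-l(h_k+\zeta)}\le w_p\le e^{-l(h_k-\zeta)}
$$

tends to zero in probability.

It follows that some set of at most $e^{l(h_k+\zeta)}$ paths carries weight $1-o(1)$, while every set of at most $e^{l(h_k-2\zeta)}$ paths carries weight $o(1)$. With probability tending to one, $\chi_\delta(\psi)$ lies between these two numbers. This proves the convergence.

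For large $k$, write $a_i=y_i/\sum_{i'}y_{i'}$ with independent standard exponential variables $y_i$. Let $H(w)=-\sum_iw_i\ln w_i$. Since $E[y^2]=2$ and $E[y^2\ln y^2]=6-4\gamma$, almost surely

$$
H(w)-\ln k=\ln\Big(\frac1k\sum_iy_i^2\Big)-\frac{\sum_iy_i^2\ln y_i^2}{\sum_iy_i^2}\;\longrightarrow\;\ln2+2\gamma-3 .
$$

The expectations converge by uniform integrability, because

$$
0\le\ln k-H(w)\le\ln\Big(k\sum_iw_i^2\Big)\le\ln\Big(k^3\sum_ia_i^4\Big),
\qquad
E\Big[k^3\sum_ia_i^4\Big]=\frac{24k^3}{(k+1)(k+2)(k+3)}\le24 .
$$

Hence $e^{h_k}\sim2e^{2\gamma-3}k$. ∎
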